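\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lam}{\lambda}
\newcommand{\blam}{\bar\lambda}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\bj}{\mathbf j}
\newcommand{\T}{^\top}

\title{Local vs global optima of the marginal likelihood:\\
the price of a benign landscape for ARD and Hyperparameter GLasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic Relevance Determination and the Hyperparameter Group Lasso tune one variance per block of regressors by optimizing a non-convex marginal likelihood. We determine what this non-convexity costs when the regressors are arbitrary. With $p$ Gaussian blocks and noise variance $\sigma^2$, the global optimum predicts within $O(p\log p)\sigma^2$ of the oracle that knows the variances. Local optima, however, can be arbitrarily bad with probability close to one. A Gamma hyperprior with shape of order $p$ removes all such traps: every stationary point then predicts within $O(p^2)\sigma^2$ of the oracle. Neither bound depends on the sample size, the block sizes or the conditioning. The order $p^2$ cannot be improved. On suitable designs, every hyperprior whose global optimum does better must have arbitrarily bad local optima, even if it is non-separable and tailored to the design.
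\end{abstract}

\section{Introduction}

We study linear regression with unknowns divided into $p$ blocks, some of which may be zero. The Group Lasso (GLasso) of \citet{YL} estimates the blocks through a convex program. Automatic Relevance Determination (ARD) \citep{MacKay,Tipping} gives each block a Gaussian prior and fits the prior variances by maximizing the marginal likelihood. Adding an exponential hyperprior yields the Hyperparameter Group Lasso (HGLasso).

\citet{ABCP} explain the advantage of HGLasso over GLasso through its Mean Squared Error (MSE). Their results concern orthogonal regressors, or a fixed number of unknowns and a Gram matrix with a positive definite limit. They also concern the global optimum, although, as those authors note, the available algorithms are only known to reach stationary points. Two questions are left. Does the marginal likelihood tune the estimator well for arbitrary regressors? Can its stationary points be trusted, perhaps after a change of hyperprior?

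The same objective is the likelihood of a variance components model. There, consistency of roots and expansions of the MSE are classical under asymptotic conditions on the design \citep{Jiang,PR}. \citet{DE} give finite-sample bounds for one block. The likelihood equations can have many solutions \citep{GDP}. \citet{ZUR} show that hill climbing from a good start succeeds in linear covariance models, given more independent replicates of the data vector than it has coordinates. In regression there is one replicate. For ARD, local minima can be excluded for noiseless data and suitably scaled coefficients \citep{WRN}, and stationary branches have been described asymptotically for i.i.d.\ Gaussian regressors \citep{XS}. The general theory of statistically accurate stationary points \citep{LW} requires restricted strong convexity.

We assume nothing about the regressors. Measuring the excess prediction error over the oracle in units of the noise variance, we obtain the following results.
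\begin{enumerate}
\item[(i)] The global optimum of ARD, or of HGLasso with a weak hyperprior, has excess error $O(p\log p)$.
\item[(ii)] With a Gamma hyperprior whose shape is a large multiple of $p$, \emph{every} stationary point has excess error $O(p^2)$. If the shape is a small multiple of $p$, there can be local minima with arbitrarily large error. This includes ARD and HGLasso.
\item[(iii)] No hyperprior can combine excess error $o(p^2)$ with the absence of arbitrarily bad local minima. Together with (ii), this is the main result: the price of a benign landscape is exactly of order $p^2$.
\item[(iv)] For long blocks in general position and small noise, every stationary point in (ii) identifies the null blocks from only $O(p^2)$ more measurements than there are nonzero unknowns. Up to a logarithm, the bound in (ii) also holds without Gaussian blocks.
\end{enumerate}
Gamma-type hyperpriors of small fixed shape were proposed by \citet{LL} and \citet{Chung} to keep variance estimates away from zero. What is new here is their effect on the whole landscape, which requires the shape to grow with $p$.

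Section~\ref{sec:model} defines the estimators and Section~\ref{sec:ex} gives two examples. Sections~\ref{sec:mse} and~\ref{sec:price} contain the upper and lower bounds. Section~\ref{sec:impl} treats computation. All proofs are in the Appendix.

\section{HGLasso and its Gamma version}\label{sec:model}

\subsection{The estimators}

The measurement model is
\[
y=G\theta+v=\sum_{i=1}^pG^{(i)}\theta^{(i)}+v,\qquad v\sim N(0,\sigma^2I_n),
\]
where $G^{(i)}\in\R^{n\times k_i}$ and $\sigma>0$ are known. For $\lam\in\R_+^p$ set
\[
K_i=G^{(i)}G^{(i)\top},\qquad
\Sigma(\lam)=\sigma^2I+\sum_i\lam_iK_i,\qquad
\hat\theta^{(i)}(\lam)=\lam_iG^{(i)\top}\Sigma(\lam)^{-1}y .
\]
The fitted values are $G\hat\theta(\lam)=y-\sigma^2\Sigma(\lam)^{-1}y$. A hyperprior proportional to $e^{-\Phi}$ leads to the objective
\begin{equation}\label{F}
F(\lam)=\tfrac12\log\det\Sigma(\lam)+\tfrac12y\T\Sigma(\lam)^{-1}y+\Phi(\lam).
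\end{equation}
The Gamma hyperprior with shape $a+1$ and rate $\gamma$ corresponds to
\begin{equation}\label{gamma}
\Phi(\lam)=\sum_i(\gamma\lam_i-a\log\lam_i),\qquad a,\gamma\ge0 .
\end{equation}
HGLasso is the case $a=0$, and ARD is the case $a=\gamma=0$. We use \eqref{gamma} everywhere except in Theorem~\ref{thm:price}.

\subsection{Optimality conditions}

Define $d_i=\lam_i\tr(\Sigma(\lam)^{-1}K_i)$ and $g_i=\|\hat\theta^{(i)}(\lam)\|^2/\lam_i$. Differentiation gives
\[
2\lam_i\,\partial_iF(\lam)=d_i-g_i+2\gamma\lam_i-2a .
\]
For $a>0$ we call $\lam\in(0,\infty)^p$ \emph{nearly stationary} if
\begin{equation}\label{near}
a\le d_i-g_i+2\gamma\lam_i\le3a,\qquad i=1,\dots,p.
\end{equation}
Every local minimizer and every stationary point satisfies \eqref{near}. A global minimizer exists when $\gamma>0$.

\subsection{The oracle}

Outside Section~\ref{sec:robust}, the blocks $\theta^{(i)}\sim N(0,\blam_iI)$ are independent of each other and of $v$. The unknown $\blam\in\R_+^p$ is deterministic and may have zero entries. It is not drawn from the hyperprior. The \emph{excess error} is
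\[
\cR(\lam)=\sigma^{-2}\|G\hat\theta(\lam)-G\hat\theta(\blam)\|^2 .
\]
Since $\hat\theta(\blam)$ is the conditional mean of $\theta$, any data-driven $\hat\lam$ satisfies
\[
\E\|G\hat\theta(\hat\lam)-G\theta\|^2=\E\|G\hat\theta(\blam)-G\theta\|^2+\sigma^2\,\E\,\cR(\hat\lam).
\]
A bound on $\cR$ is therefore an oracle inequality with leading constant one. We also use
\[
\cM(\lam)=\sum_j\min\{(b_j-1)^2,1\},\qquad \Gamma=\gamma\sum_i\blam_i,
\]
where the $b_j$ are the eigenvalues of $\Sigma(\lam)^{-1}\Sigma(\blam)$. The term $\Gamma$ is the cost of the exponential factor and vanishes as $\gamma\to0$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change.

\section{Convexity vs.\ accuracy: two simple examples}\label{sec:ex}

Let $\sigma=1$ and $G=I_{2k}$, with two blocks of size $k$ and $\blam=(0,L)$. GLasso reduces the norm of each block $y^{(i)}$ by a common threshold $t$. For large $L$, its squared distance from the oracle is essentially
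\[
(\|y^{(1)}\|-t)_+^2+t^2\ge\tfrac12\|y^{(1)}\|^2 .
\]
However $t$ is tuned, the excess error is at least of order $k$. Thus the convex estimator has no bound in terms of $p$ alone.

The marginal likelihood has a different weakness. Let $\sigma=1$, $p=1$, $K_1=\operatorname{diag}(1,L^{-2/3})$ and $\blam=L$. For ARD,
\[
2F'(0)=1-y_1^2+L^{-2/3}(1-y_2^2).
\]
If $y_1$ happens to be small, then $\lam=0$ is typically a local minimizer, with excess error of order $L^{1/3}$. This accident has probability of order $L^{-1/2}$. With several blocks, though, the other hyperparameters can \emph{search} for directions in which it has occurred. The results below show that they can find of order $p$ such directions, and that a shape of order $p$ is enough to overcome them.

\section{Mean Squared Error properties using arbitrary regressors}\label{sec:mse}

\subsection{The global optimum}

\begin{theorem}\label{thm:global}
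Let $a=0$ and $u\ge1$. For every $G$, $\sigma$ and $\blam$, with probability at least $1-e^{-u}$, every $\lam$ with $F(\lam)\le F(\blam)$ satisfies
\[
\cR(\lam)\le C\big(p\log(2p)+\Gamma+u\big).
\]
In particular, this holds for the global minimizers defining HGLasso and ARD.
\end{theorem}

\subsection{All stationary points}

\begin{theorem}\label{thm:stat}
There is an absolute constant $C_0$ with the following property. Let $a\ge C_0p$ and $s\ge1$. For every $G$, $\sigma$ and $\blam$, with probability at least $1-(es)^{-2p}$, every nearly stationary $\lam$ satisfies
\begin{equation}\label{main}
\cR(\lam)+\cM(\lam)+a\sum_i\frac{\blam_i}{\lam_i}\le C(ap+sp+\Gamma).
\end{equation}
In particular, if $a=C_0p$ and $\gamma\max_i\blam_i\le a$, then
\[
\E\sup\{\cR(\lam):\lam\text{ nearly stationary}\}\le Cp^2 .
\]
\end{theorem}

The matrices $K_i$ may be singular, linearly dependent or arbitrarily ill-conditioned. The vector $\blam$ need not be identifiable, and $F$ may have many stationary points. The theorem says that all of them predict almost as well as the oracle.

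\subsection{Selection of the blocks}

When $a>0$, no $\lam_i$ is exactly zero. The null blocks can still be read off from any stationary point. Let $\Pi$ be the orthogonal projector onto the complement of the span of the blocks $G^{(i)}$ with $\blam_i>0$.

\begin{corollary}\label{cor:select}
Let $a=C_0p$ and $\gamma\max_i\blam_i\le a$. There is an absolute constant $C_1$ such that the following holds with $m_0=\lceil C_1p^2\rceil$. Let $\varsigma_i$ be the $m_0$-th largest singular value of $\Pi G^{(i)}$, or zero if there is none. With probability at least $1-(ep)^{-2p}$, every nearly stationary $\lam$ satisfies
\[
\lam_i\ge\frac{\blam_i}{C_1p}\quad\text{if }\blam_i>0,
\qquad\qquad
\lam_i\varsigma_i^2<\sigma^2\quad\text{if }\blam_i=0 .
\]
\end{corollary}

Suppose that any $n$ or fewer columns of $G$ are linearly independent, that the null blocks have size at least $m_0$, and that
\[
n\ge\sum_{i:\blam_i>0}k_i+m_0 .
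\]
Then $\varsigma_i>0$ for each null block, so a threshold on $\lam_i$ selects the correct blocks once $\sigma$ is small. For long blocks this is the dimension count up to a lower order term. By comparison, take i.i.d.\ Gaussian regressors and long blocks, a fraction $\epsilon$ of them nonzero. The number of measurements per unknown needed by GLasso then tends to $2\epsilon-\epsilon^2$, while message passing with James--Stein shrinkage reaches $\epsilon$ \citep{DJM}. Corollary~\ref{cor:select} needs no randomness in $G$.

\subsection{Properties without the Gaussian prior}\label{sec:robust}

Suppose only that $z=\Sigma(\blam)^{-1/2}y$ satisfies the Hanson--Wright inequality: for some $\kappa\ge1$, all symmetric $D$ and all $x>0$,
\begin{equation}\label{HW}
\P\Big[\,|z\T Dz-\tr D|>\kappa\big(\|D\|_F\sqrt x+\|D\|x\big)\Big]\le2e^{-x}.
\end{equation}
This holds for vectors with independent, centered, sub-Gaussian entries of unit variance, with $\kappa$ depending only on the sub-Gaussian norm \citep{RV}.

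\begin{theorem}\label{thm:robust}
Assume \eqref{HW}, and let $u\ge1$ and $a\ge C\kappa^2(p\log(2pn)+u)$. With probability at least $1-e^{-u}$, every nearly stationary $\lam$ satisfies $\cR(\lam)\le C(ap+\Gamma)$. Condition \eqref{HW} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The entries of $\theta$ are independent, and those of $\theta^{(i)}$ are $\blam_i^{1/2}$ times centered sub-Gaussian variables of unit variance.
\item[(b)] The vector $\theta$ is deterministic, $\blam_i=\|\theta^{(i)}\|^2/k_i$, and $G^{(i)}=G_0^{(i)}O_i$, where $G_0$ is arbitrary and the $O_i$ are independent uniformly distributed orthogonal matrices. Here $\kappa$ is an absolute constant.
\end{enumerate}
\end{theorem}

The value of $\blam$ in (b) is the one that \citet{ABCP} found to be optimal for orthogonal regressors. The rotations place no restriction on the matrices $K_i$.

\section{The price of a benign landscape}\label{sec:price}

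Theorem~\ref{thm:stat} loses a factor of almost $p$ relative to Theorem~\ref{thm:global}. One might hope to recover it with a Jeffreys prior, a spike and slab prior, or a penalty built for the design at hand. The next result excludes all of these.

\begin{theorem}\label{thm:price}
There are absolute constants $c_0>0$ and $p_0$ with the following property. For all $p\ge p_0$ and $t\ge1$ there exist a design with $p$ blocks and $\sigma=1$, and a bounded set $\mathcal T\subset\R_+^p$, such that for every lower semicontinuous $\Phi:\R_+^p\to(-\infty,+\infty]$, not identically $+\infty$, at least one of the following holds.
\begin{enumerate}
\item[(a)] For some $\blam\in\mathcal T$, with probability at least $1/2$, the objective \eqref{F} has no global minimizer with $\cR(\lam)\le c_0p^2$.
\item[(b)] For some $\blam\in\mathcal T$ with a single nonzero entry, with probability at least $1-1/t$, the objective \eqref{F} has a local minimizer with $\cR(\lam)\ge t$.
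\end{enumerate}
\end{theorem}

Since $\mathcal T$ is bounded, one value of $\gamma$ satisfies the condition of Theorem~\ref{thm:stat} on all of $\mathcal T$. Thus, in the worst case over designs, the best achievable guarantee for all local minimizers is of order $p^2$, and the Gamma hyperprior attains it. The order of its shape is also necessary.

\begin{theorem}\label{thm:shape}
Let $a,\gamma\ge0$, $p\ge100(a+1)$ and $t\ge1$. There exist a design with $p$ blocks and a vector $\blam$ with one nonzero entry and $\Gamma\le1$ such that, with probability at least $1-1/t$, the objective \eqref{F}--\eqref{gamma} has a local minimizer with $\cR(\lam)\ge t$.
\end{theorem}

\section{Implementation}\label{sec:impl}

Any method that reaches \eqref{near} can be used. One example is the majorization step for variance components \citep[see][]{ZHZL}, adapted to \eqref{gamma}. For $a,\gamma>0$, start from $\lam^0_i=a/\gamma$ and update all coordinates simultaneously by
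\begin{equation}\label{MM}
\lam_i\leftarrow\lam_i\,\frac{a+\sqrt{a^2+(d_i+2\gamma\lam_i)g_i}}{d_i+2\gamma\lam_i}.
\end{equation}

\begin{proposition}\label{prop:mm}
Let $J=\frac12\log\det(\sigma^{-2}\Sigma(\lam^0))+\frac12y\T\Sigma(\lam^0)^{-1}y$. Iteration \eqref{MM} reaches a nearly stationary point after at most $CJ(n+J+a)/a^2$ updates.
\end{proposition}

If $\gamma\max_i\blam_i\le a$, then $2J\le n\log(1+a\|G\|^2/(\gamma\sigma^2))+y\T\Sigma(\blam)^{-1}y$, and the last term has mean $n$. A very small $\gamma$ or $\sigma$ therefore costs only logarithmic factors in the number of updates.

\section{Conclusions}

For arbitrary regressors, the marginal likelihood behaves as follows:
\begin{itemize}
\item its global optimum has an excess error bounded in terms of $p$ alone, which fails for GLasso;
\item its local optima can be arbitrarily bad;
\item a Gamma hyperprior with shape of order $p$ makes all stationary points accurate, at a cost of order $p^2$ that no hyperprior can avoid.
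\end{itemize}
These statements concern prediction error with known noise variance, and the constants have not been optimized. The lower bounds use very ill-conditioned designs. They constrain the landscape of \eqref{F} and do not exclude a particular algorithm that avoids its traps.

\section{Appendix}

\subsection{Notation and three lemmas}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\bar\Sigma=\Sigma(\blam)$ and $z=\bar\Sigma^{-1/2}y$. In the Gaussian model $z$ is standard normal, so \eqref{HW} holds with an absolute $\kappa$. Put $S_0=\sigma^2\bar\Sigma^{-1}$ and $\tilde K_i=\bar\Sigma^{-1/2}K_i\bar\Sigma^{-1/2}$, and define the following functions of $\lam$:
\[
S=S_0+\sum_i\lam_i\tilde K_i,\quad B=S^{-1},\quad E=B-I,\quad A=(I+S)^{-1},\quad \beta=\max\{1,\|B\|\}.
\]
The eigenvalues of $B$ are the $b_j$, and $\|E\|\le\beta$. We have $\cR=z\T ES_0Ez$. Since $S_0\preceq I$ and $S_0\preceq S$, also $S_0^{-1}\succeq(I+B)/2$. Hence
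\begin{equation}\label{Rbound}
\cR\le\|Ez\|^2,\qquad \cR\le2z\T E^2(I+B)^{-1}z .
\end{equation}
Primes denote values at a second point $\lam'$. From $I+B=(I-A)^{-1}$ we get
\begin{equation}\label{BA}
B-B'=(I+B)(A-A')(I+B').
\end{equation}

The first lemma shows that a resolvent is a Lipschitz function of the degrees of freedom of the blocks. This is what removes the conditioning from our bounds.

\begin{lemma}\label{lem:df}
Let $P\succeq I$ and $H_i\succeq0$. For $\lam\ge0$ set $W(\lam)=(P+\sum_i\lam_iH_i)^{-1}$ and $\delta_i(\lam)=\lam_i\tr(W(\lam)H_i)$. Then $0\le\delta_i\le\operatorname{rank}H_i$ and
\[
\|W(\lam)-W(\lam')\|_*\le\sum_i|\delta_i(\lam)-\delta_i(\lam')| .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\lam_iW^{1/2}H_iW^{1/2}\preceq I$. Let $\mu$ be the coordinatewise maximum of $\lam$ and $\lam'$. Since $W(\mu)\preceq W(\lam)$ and $\tr(PW)+\sum_i\delta_i=n$,
\[
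\|W(\lam)-W(\mu)\|_*\le\tr P\big(W(\lam)-W(\mu)\big)=\sum_i\big(\delta_i(\mu)-\delta_i(\lam)\big).
\]
If $\lam_i\ge\lam_i'$, then $\delta_i(\mu)\le\delta_i(\lam)$. Otherwise $\delta_i(\mu)\le\delta_i(\lam')$. So the sum is at most $\sum_{i:\lam_i'>\lam_i}|\delta_i(\lam')-\delta_i(\lam)|$. Exchange $\lam$ and $\lam'$ and add the two bounds.
\end{proof}

The second lemma removes the dimension.

\begin{lemma}\label{lem:cover}
Let $\nu\ge1$ and $0<\eta\le1$. The set $\{\lam:\cM(\lam)\le\nu\}$ can be partitioned into at most $\exp(Cp\log(2p\nu/\eta))$ classes such that, within each class,
\begin{enumerate}
\item[(a)] $\|A-A'\|_F\le\eta$;
\item[(b)] $S-S'$ is the sum of a symmetric matrix of Frobenius norm at most $\eta$ and a symmetric matrix of rank at most $4p\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\lfloor4\nu\rfloor$. At most $k$ of the $b_j$ lie outside $[1/2,3/2]$. Hence the $(k+1)$-th largest eigenvalue of $S$ is at most $2$. Also, $S-I$ is a matrix of rank at most $k$ plus one of Frobenius norm at most $2\sqrt\nu$.

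Split $\tilde K_i=H_i+T_i$ spectrally, with $H_i$ carrying the $k$ largest eigenvalues ($T_i=0$ if $n\le k$). As $\lam_i\tilde K_i\preceq S$, we have $\lam_i\|T_i\|\le2$. Thus $T(\lam)=S_0+\sum_i\lam_iT_i$ satisfies $\|T(\lam)-I\|\le2p$. Moreover, $T(\lam)-I$ is a matrix of rank at most $(p+1)k$ plus one of Frobenius norm at most $2\sqrt\nu$. Restricting to the range of the first matrix and to its complement gives
\[
\|T(\lam)-I\|_F\le2p\sqrt{(p+1)k}+2\sqrt\nu\le Cp^2\nu .
\]
The matrices $T(\lam)$ lie in an affine space of dimension at most $p$. They can therefore be divided into $(Cp^2\nu/\eta)^p$ classes of Frobenius diameter at most $\eta/3$. This gives (b).

Fix a value $T^\circ$ of $T(\lam)$ in each class. On that class, $A$ is within Frobenius distance $\eta/3$ of $W(\lam)=(I+T^\circ+\sum_i\lam_iH_i)^{-1}$. Subdivide the class according to the position of $(\delta_i(\lam))_i\in[0,k]^p$ in a grid of mesh $\eta/(3p)$. Lemma~\ref{lem:df} gives (a).
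\end{proof}

The third lemma is a standard chaining bound.

\begin{lemma}\label{lem:chain}
Let $z$ be standard normal, $h\ge1$ and $u\ge0$. Let $\mathcal E$ be a set of symmetric matrices which, for every integer $k\ge0$, has a Frobenius $2^{-k}$-net $\mathcal E_k\subset\mathcal E$ with $\log|\mathcal E_k|\le h(k+1)$. With probability at least $1-e^{-u}$, every $E\in\mathcal E$ can be written as $E_0+D$, with $E_0\in\mathcal E_0$ and
\[
|z\T Dz-\tr D|+\|Dz\|^2\le C(h+u).
\]
\end{lemma}
\begin{proof}
Let $E_k\in\mathcal E_k$ be nearest to $E$, so that $D=\sum_kD_k$ with $D_k=E_{k+1}-E_k$. We have $\|D_k\|_F\le2^{1-k}$, and $D_k$ takes at most $e^{2h(k+2)}$ values. Apply \eqref{HW} to all these values and their squares, with $x_k=C(h+u)(k+2)$. Outside an event of probability $e^{-u}$, we get $|z\T D_kz-\tr D_k|\le C2^{-k}x_k$ and $\|D_kz\|\le C2^{-k}\sqrt{x_k}$. Sum over $k$.
\end{proof}

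\subsection{Proof of Theorem \ref{thm:global}}

We use the classical comparison of likelihood ratios with Hellinger affinities \citep[see][]{WS}. For $B\succ0$, write $\phi_j=\frac12\log b_j$ and
\[
L(B)=\log\det B-z\T(B-I)z,\qquad
\cH(B)=\log\det\frac{I+B}2-\frac12\log\det B=\sum_j\log\cosh\phi_j .
\]
A Gaussian integral gives $\E e^{L(B)/4}=e^{-\cH(B)/2}$. The condition $F(\lam)\le F(\blam)$ implies $L(B)\ge-2\Gamma$. Let $Q=2A-I$, whose eigenvalues are $\tanh\phi_j$. Scalar inequalities give
\begin{equation}\label{scalar}
\cM\le C\cH,\qquad |\phi_j|\le\cH+1,\qquad \|Q\|_F^2\le2\cH,\qquad \log\det B-2\tr Q\le C\cH .
\end{equation}

\emph{Step 1: a partition.} Consider the shell of $\lam$ with $\nu/2<\cH\le\nu$, where $\nu\ge16$. On it, $e^{-4\nu}I\preceq S\preceq e^{4\nu}I$, so $\lam_i\|\tilde K_i\|\le e^{4\nu}$. Apply Lemma~\ref{lem:cover} with $C\nu$ in place of $\nu$ and $\eta=c/(p^2\nu)$. Refine the partition so that, on each class, every $\lam_i\|\tilde K_i\|$ either stays below $\eta e^{-4\nu}/p$ or varies by a factor of at most $1+\eta$. There are at most $\exp(Cp\log(2p\nu))$ classes. Fix a representative $\lam'$ of each, lying in the shell.

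For $\lam$ in the class of $\lam'$, let $\Delta=B'^{1/2}(S-S')B'^{1/2}$. The refinement gives $\|\Delta\|\le2\eta$. At most $C\nu$ eigenvalues of $B'$ exceed $2$. By Lemma~\ref{lem:cover}(b), the compression of $\Delta$ to some subspace of codimension at most $Cp\nu$ thus has Frobenius norm at most $2\eta$. Therefore $\|\Delta\|_F\le C\eta\sqrt{p\nu}\le1/(2\sqrt p)$ if $c$ is small.

\emph{Step 2: exclusion of distant shells.} Let $w=B'^{1/2}z$. We use $(I+\Delta)^{-1}\succeq I-\Delta$, and $\log\det(I+\Delta)\ge\tr\Delta-\|\Delta\|_F^2$ for $\|\Delta\|\le1/2$. These give
\[
L(B)\le L(B')+w\T\Delta w-\tr\Delta+\tfrac14 .
\]
The matrix $\Delta$ lies in a fixed linear space of dimension at most $p$. So it is in the convex hull of at most $2p$ fixed symmetric matrices $V$ with $\|V\|_F\le1/2$. With $B_V=B'^{1/2}(I-V)B'^{1/2}$, the same bound on the log determinant yields $L(B)\le\max_VL(B_V)+\frac12$. Furthermore,
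\begin{align*}
\cH(B_V)-\cH(B')&=\log\det(I-A'^{1/2}VA'^{1/2})-\tfrac12\log\det(I-V)\\
&\ge-\tfrac12\tr(VQ')-\tfrac14\ge-\sqrt\nu ,
\end{align*}
so $\cH(B_V)\ge\nu/4$. By Markov's inequality, the shell contains a point with $L(B)\ge-2\Gamma$ with probability at most $\exp(Cp\log(2p\nu)+\Gamma/2-\nu/8)$. Sum over dyadic $\nu\ge\nu_0:=C(p\log(2p)+\Gamma+u)$. With probability at least $1-e^{-u}/2$, every $\lam$ with $L(B)\ge-2\Gamma$ has $\cH\le\nu_0$.

\emph{Step 3: the excess error.} Since $E^2(I+B)^{-1}=E-2Q$, such a $\lam$ satisfies, by \eqref{Rbound} and \eqref{scalar},
\[
\tfrac12\cR\le z\T Ez-2z\T Qz\le2\Gamma+C\nu_0+2(\tr Q-z\T Qz).
\]
Apply Lemma~\ref{lem:chain} to $\{Q:\cH\le\nu_0\}$. By Lemma~\ref{lem:cover}(a) we may take $h=Cp\log(2p\nu_0)\le C\nu_0$. On the coarsest net, use \eqref{HW} with $\|Q\|\le1$ and $\|Q\|_F^2\le2\nu_0$. With probability at least $1-e^{-u}/2$, the last term is uniformly at most $C\nu_0$. \qed

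\subsection{Proof of Theorem \ref{thm:stat} and Corollary \ref{cor:select}}

As in \citet{LW}, we test the optimality conditions in the direction of the truth. Put $\rho_i=\blam_i/\lam_i$. Since $\sum_i(\rho_i-1)\lam_iK_i=\bar\Sigma-\Sigma(\lam)$,
\[
\sum_i(\rho_i-1)d_i=\tr E,\qquad
\sum_i(\rho_i-1)g_i=z\T(B^2-B)z=\|Ez\|^2+z\T Ez .
\]
By \eqref{near}, $\sum_i(\rho_i-1)(d_i-g_i+2\gamma\lam_i)\ge a\sum_i\rho_i-3ap$. Also $\bar\Sigma\preceq\max\{1,\max_i\rho_i\}\Sigma(\lam)$. Every nearly stationary point thus satisfies
\begin{equation}\label{basic}
\|Ez\|^2+a\sum_i\rho_i\le\tr E-z\T Ez+3ap+2\Gamma,\qquad \beta\le1+\sum_i\rho_i .
\end{equation}
The next lemma bounds the random term by a multiple of $p\beta$, which $a\sum_i\rho_i$ can absorb. Let $\psi(x)=x/\log(ex)$. This function increases on $[1,\infty)$, and $\psi(1)=1$.

\begin{lemma}\label{lem:key}
For $u\ge0$, with probability at least $1-e^{-u}$, all $\lam\in\R_+^p$ satisfy
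\[
\tr E-z\T Ez\le\tfrac12\|Ez\|^2-\tfrac1{32}\cM+C\psi(\beta)\big(p\log(2p\beta)+u\big).
\]
\end{lemma}
\begin{proof}
First fix $\lam$ with $\beta\le b$. Put $t=1/(100\psi(b))$ and
\[
Y(E)=\tr E-z\T Ez-\tfrac14\|Ez\|^2+\tfrac18\cM .
\]
For an eigenvalue $\epsilon$ of $E$, let $x=2t\epsilon+\frac t4\min\{\epsilon^2,1\}$. Then $|x|\le3t|\epsilon|\le0.03\log(eb)$, and $t(eb)^{0.03}\le1/18$. Therefore
\[
e^x\le1+x+\tfrac12x^2e^{|x|}\le1+2t\epsilon+\tfrac12t\epsilon^2 .
\]
The expectation of $e^{tY(E)}$ is the product of $e^{x/2}(1+2t\epsilon+t\epsilon^2/2)^{-1/2}$ over the eigenvalues, so it is at most one. Hence
\begin{equation}\label{fixed}
\P[Y(E)>100\psi(b)w]\le e^{-w},\qquad w\ge0 .
\end{equation}

Now group the $\lam$ into shells indexed by $(b,\nu)$. Here $b$ and $\nu$ are the smallest members of $\{1,2,4,\dots\}$ with $b\ge\beta$ and $\nu\ge\cM$. On a shell, $\cM\ge(\nu-1)/2$. By \eqref{BA} and Lemma~\ref{lem:cover}(a), Lemma~\ref{lem:chain} applies to the matrices $E$ of the shell with $h=Cp\log(2pb\nu)$. Use it with $u'=u+\log(8b\nu)$, and apply \eqref{fixed} with $w=h+u'$ to the coarsest net. The total failure probability over all shells is at most $\sum_{b,\nu}2e^{-u'}=e^{-u}$.

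Since $\|Ez\|^2\ge\frac12\|E_0z\|^2-\|(E-E_0)z\|^2$, we obtain on every shell
\[
\tr E-z\T Ez-\tfrac12\|Ez\|^2\le-\frac{\nu-1}{16}+C\psi(b)\big(p\log(2pb\nu)+u\big).
\]
With $\omega=Cp\psi(b)$, we have $\omega\log\nu\le\nu/32+\omega\log(32\omega)$ and $\log(32\omega)\le C\log(2pb)$. The lemma follows from $\nu\ge\cM$ and $\beta\le b\le2\beta$.
\end{proof}

Monotonicity of $\psi$ gives $\psi(\beta)\log(ex)\le\beta+x$ for $x\ge1$. Taking $u=2p\log(es)$,
\[
\psi(\beta)\big(p\log(2p\beta)+u\big)\le4p\beta+p^2+2ps .
\]
If $C_0$ is large, the resulting multiple of $p\beta$ in Lemma~\ref{lem:key} is at most $\frac a2(1+\sum_i\rho_i)$. Inserting the lemma into \eqref{basic} and using \eqref{Rbound} proves \eqref{main}. Integration in $s$ gives the bound in expectation.

For the corollary, take $s=p$ and note that $\Gamma\le ap$. Then $\sum_i\rho_i\le Cp$, which is the first claim, and $\cM\le Cp^2$. Suppose that $\lam_i\varsigma_i^2\ge\sigma^2$. On an $m_0$-dimensional subspace of the range of $\Pi$ we then have
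\[
w\T\Sigma(\lam)w\ge2\sigma^2\|w\|^2=2w\T\bar\Sigma w .
\]
So $m_0$ of the $b_j$ are at most $1/2$, and $\cM\ge m_0/4$. This is impossible for large $C_1$. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

Let $D=E/\beta$, so that $\|D\|\le1$. For fixed $D$, apply \eqref{HW} to $D$ and $D^2$. With probability at least $1-4e^{-x}$,
\begin{equation}\label{rob}
\tr D-z\T Dz-\tfrac12\|Dz\|^2\le-\tfrac12\|D\|_F^2+\tfrac32\kappa(\|D\|_F\sqrt x+x)\le C\kappa^2x .
\end{equation}
Next, $D=(I-W)^{-1}-(1+1/\beta)I$, where $W=(I+\beta S)^{-1}\preceq I/2$. The matrix $\beta S$ is a nonnegative combination of $p+1$ fixed positive semidefinite matrices. Lemma~\ref{lem:df} and a grid for $1/\beta\in(0,1]$ therefore give a nuclear norm $1/n$-net of all the $D$, of log cardinality at most $Cp\log(2pn)$.

Take $x=C(p\log(2pn)+u)$. With probability at least $1-e^{-u}$, \eqref{rob} holds on the net and $\|z\|^2\le C\kappa nx$. Moving to the net changes the left side of \eqref{rob} by at most $(1+2\|z\|^2)/n$. So that side is at most $C\kappa^2x$ for all $\lam$. Multiplication by $\beta\ge1$ gives
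\[
\tr E-z\T Ez\le\tfrac12\|Ez\|^2+\tfrac12a\beta ,
\]
and \eqref{basic} proves the bound on $\cR$.

In both (a) and (b), $z=U\xi$ for a fixed matrix $U$ with orthonormal rows. It suffices to check \eqref{HW} for $\xi$. In (a) the entries of $\xi$ are independent and sub-Gaussian.

In (b), $\xi$ consists of $v/\sigma$ and independent vectors uniform on the spheres of radii $\sqrt{k_i}$. Realize it from a standard normal vector $\zeta$ by setting $\xi_0=\zeta_0$ and $\xi_i=\sqrt{k_i}\,\zeta_i/\|\zeta_i\|$. Let $Z$ be diagonal, equal to $1$ on block $0$ and to $\sqrt{k_i}/\E\|\zeta_i\|\le2$ on block $i$. For a symmetric $D$ with block diagonal part $D_0$, set $\tilde D=D_0+Z(D-D_0)Z$. Then
\[
\xi\T D\xi-\tr D=\E[\zeta\T\tilde D\zeta-\tr\tilde D\mid\xi].
\]
By Jensen's inequality, the moment generating function of the left side is at most that of the Gaussian quadratic form. The latter is at most $\exp(2t^2\|\tilde D\|_F^2)$ for $|t|\le1/(4\|\tilde D\|)$. Since $\|\tilde D\|\le C\|D\|$ and $\|\tilde D\|_F\le C\|D\|_F$, Chernoff's bound gives \eqref{HW}. \qed

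\subsection{Proof of Theorem \ref{thm:price}}

The design has many configurations, each correct for some $\blam$. An accurate hyperprior must leave a minimum at a typical configuration. We then generate the data from a different $\blam$ and show that, near one configuration, the likelihood looks as though that configuration were correct.

In this proof $C$ and $c$ may depend on $p$, but not on $\Phi$. We choose a large integer $N$, and then a real $M$ that is large in terms of $N$.

\paragraph{The design.}
Let $r=\lfloor p/24\rfloor$, $q=6r$, $P=p-2q\ge p/2$ and $m=p^2$. There are $P$ \emph{target} blocks, indexed by $i$ or $h$, and $2q$ \emph{selector} blocks $\alpha=(l,\pm)$ with $l\le q$. For $1\le j\le3N$ put $\mu_\alpha(j)=M^{\pm2j}$. The space $\R^n$ is the orthogonal sum of the following pieces.
\begin{itemize}
\item For each target $i$ there is a \emph{core}, made of cells $(l,j)$ that are copies of $\R^{r}\times\R^m$. On each of its cells, $K_i=\operatorname{diag}(I_r,N^{-6}I_m)$. On cell $(l,j)$, $K_\alpha=(M\mu_\alpha(j))^{-1}I$ for $\alpha=(l,\pm)$. In each core we also add to $K_{(1,+)}$ the orthogonal projector onto the space $\mathcal D$ of vectors that equal some $v_l$ on all cells $(l,j)$, with $\sum_lv_l=0$.
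\item For each $(\alpha,j)$ there is a \emph{guard} $\R^m$, on which $K_\alpha=\mu_\alpha(j)^{-1}I$.
\item For each $(\alpha,j,i)$ there is a \emph{pin} $\R$, on which $K_\alpha=N^2/\mu_\alpha(j)$ and $K_i=N^{-8}$.
\end{itemize}
All other entries are zero. Each block of regressors is the square root of its matrix $K$. Note that $n\le CN$.

A \emph{configuration} is a vector $\bj\in\{N+1,\dots,2N\}^q$. Given $\bj$, write $\lam_\alpha=\mu_\alpha(j_l)x_\alpha$ for $\alpha=(l,\pm)$. A cell, guard or pin of $\alpha$ with index $j$ is \emph{covered} by $\alpha$ if $\mu_\alpha(j)<\mu_\alpha(j_l)$, \emph{selected} if $j=j_l$, and \emph{idle} otherwise. Each unselected cell is covered by exactly one selector.

Collect the contributions of the selectors on the pieces they cover, together with the projectors onto $\mathcal D$. This gives
\[
\Sigma(\lam)=HXH\T+R(\lam),\qquad X=\operatorname{blockdiag}(x_\alpha I_{n_\alpha}),\qquad N\le n_\alpha\le CN,
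\]
where $R(\lam)\succeq I$ is diagonal. The columns of $H$ are fixed vectors multiplied by factors of at least $\sqrt M$. They are linearly independent, because a nonzero element of $\mathcal D$ cannot vanish on all selected cells. For bounded $x_\alpha$, the contributions of $\alpha$ on idle pieces and on selected cells tend to zero as $M\to\infty$.

The orthogonal complement of the range of $H$ consists of the selected and idle guards and pins, and of one copy of $\R^r\times\R^m$ in each core. This copy contains the vectors that take a common value on the $q$ selected cells and vanish elsewhere.

\paragraph{Two laws for the data.}
Under $\Q_\bj$, the true target variances are zero. The true selector variances are $\mu_\alpha(j_l)\bar x_\alpha$, with the $\bar x_\alpha$ independent and uniform on $[1,2]$. Under $\P_i$, we set $\blam_i=N^{11}$ and all other variances to zero. Let $\mathcal T$ contain all these values of $\blam$.

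Under either law we can write
\[
y=H\bar X^{1/2}\xi+w,\qquad w\sim N(0,R(\blam)),
\]
with an independent standard normal $\xi$, and with $\bar X=0$ under $\P_i$. Call the data \emph{regular} if every coordinate of $\xi$ and $w$ has square at most $\sqrt N$ times its variance. This has probability tending to one with $N$.

Let $(u_h,u_h')\in\R^r\times\R^m$ be $q^{-1/2}$ times the sum of $w$ over the selected cells of core $h$. Let $w_\alpha$ and $w_{\alpha h}$ be the values of $w$ on the selected guard and pins of $\alpha$. Put
\[
\tau_\alpha=N^{-1}\Big(\bar x_\alpha\|\xi_\alpha\|^2+N^{-2}\sum_hw_{\alpha h}^2\Big).
\]
For a target $i$, let $s=s(i,\bj)$ collect all $\tau_\alpha$, $\|w_\alpha\|^2$ and $\|u_h\|^2$, and the $\|u_h'\|^2$ with $h\ne i$. The dimension of $s$ depends only on $p$.

\paragraph{Step 1: the local objective.}
Define an inner and an outer box in $\R_+^p$:
\begin{align*}
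\mathcal I_{i\bj}&=\{\tfrac12\le x_\alpha\le3,\ \ \lam_i\le1,\ \ \lam_h\le N^6\text{ for }h\neq i\},\\
\mathcal O_{i\bj}&=\{\tfrac14\le x_\alpha\le4,\ \ \lam_i\le2,\ \ \lam_h\le2N^6\text{ for }h\ne i\}.
\end{align*}
We claim that, for regular data under $\Q_\bj$ or $\P_i$, uniformly on $\mathcal O_{i\bj}$,
\begin{equation}\label{local}
2F(\lam)=f(\lam;s)+\text{a term independent of }\lam+O(N^{-1/2}),
\end{equation}
where
\begin{align*}
f(\lam;s)=2\Phi(\lam)
&+\sum_\alpha\Big[(n_\alpha+P)\log x_\alpha+\frac{N\tau_\alpha}{x_\alpha}+m\log(1+x_\alpha)+\frac{\|w_\alpha\|^2}{1+x_\alpha}\Big]\\
&+\sum_h\Big[r\log(1+\lam_h)+\frac{\|u_h\|^2}{1+\lam_h}\Big]\\
&+\sum_{h\ne i}\Big[m\log(1+N^{-6}\lam_h)+\frac{\|u_h'\|^2}{1+N^{-6}\lam_h}\Big].
\end{align*}
Let $U$ be an orthonormal basis of the complement of the range of $H$. The change of variables $y\mapsto(H^+y,U\T y)$ does not depend on $\lam$. As $M\to\infty$, the pseudoinverse $H^+$ tends to zero. Up to errors that vanish uniformly, the transformed covariance is $\operatorname{blockdiag}(X,U\T R(\lam)U)$ and the transformed data are $(\bar X^{1/2}\xi,U\T w)$. The resulting objective is a sum of scalar terms. It becomes $f$ after three replacements.
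\begin{itemize}
\item On a selected pin, replace the variance $1+N^2x_\alpha+N^{-8}\lam_h$ by $N^2x_\alpha$. The error is $O(N^{-2}+N^{-4}w_{\alpha h}^2)=O(N^{-1/2})$.
\item On each of the $O(N)$ idle pins, replace $1+N^{-8}\lam_h$ by $1$. The error is $O(N^{-8}N^{7/2})$ if $h=i$, and $O(N^{-2}N^{1/2})$ otherwise.
\item For $u_i'$, replace $1+N^{-6}\lam_i$ by $1$. The error is $O(N^{-6}N^{11/2})$.
\end{itemize}
This proves \eqref{local}. The error does not involve $\Phi$.

\paragraph{Step 2: accuracy locates the global minimizer.}
Assume that alternative (a) fails with $c_0=1/2000$. Consider the following event under $\Q_\bj$: the data are regular, all the statistics above lie in $[1/C_*,C_*]$, and for all $\alpha$ and $h$,
\[
\|w_\alpha\|^2\ge m/2,\qquad\|u_h'\|^2\ge m/2,\qquad\|u_h\|^2\ge r/2,\qquad\|\xi_\alpha\|^2\ge N/2 .
\]
By $\chi^2$ tail bounds, it has probability at least $3/4$ when $p_0$, $C_*=C_*(p)$ and $N$ are large. So with probability at least $1/4$, this event holds and $F$ has a global minimizer $\lam$ with $\cR(\lam)\le c_0p^2$.

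The selected guard of $\alpha$ contributes exactly
\[
\Big(\frac{x_\alpha}{1+x_\alpha}-\frac{\bar x_\alpha}{1+\bar x_\alpha}\Big)^2\|w_\alpha\|^2
\]
to $\cR$. This is at least $m/288$ unless $x_\alpha\in[1/2,3]$. Hence every $x_\alpha$ lies in that interval.

Core $h$ splits into its $\R^r$ part and its $\R^m$ part. On each part, $\Sigma(\lam)=\varrho I+HXH\T+O(1/M)$, with $\varrho=1+\lam_h$ and $\varrho=1+N^{-6}\lam_h$ respectively. As $M\to\infty$, both $(\varrho I+HXH\T)^{-1}H$ and the restriction of that inverse to the range of $H$ tend to zero, uniformly in $\varrho\ge1$. Consequently core $h$ contributes
\[
\Big(\frac{\lam_h}{1+\lam_h}\Big)^2\|u_h\|^2+\Big(\frac{N^{-6}\lam_h}{1+N^{-6}\lam_h}\Big)^2\|u_h'\|^2+o(1)
\]
to $\cR$, uniformly in $\lam_h\ge0$. It follows that all $\lam_h\le N^6$, and that at most $9c_0p^2/r\le P/2$ targets have $\lam_h>1$. So $\lam\in\mathcal I_{i\bj}$ for at least half of the targets $i$.

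By averaging we can fix one target $i$ with the following property. The $\Q_\bj$-probability that the event above holds and that $\mathcal I_{i\bj}$ contains a global minimizer is at least $1/8$ on average over $\bj$.

\paragraph{Step 3: many values of $s$ give a stable minimum.}
A \emph{face} of $\mathcal O_{i\bj}$ is a subset on which one $x_\alpha$ equals $1/4$ or $4$, or one target variance equals its upper bound. Let $\mathcal S$ be the cube of values of $s$ with entries in $[1/C_*,C_*]$. For $\eta>0$, let $\mathcal A_\bj$ be the set of $s\in\mathcal S$ for which the gap
\[
\min_{\text{face}}f(\cdot\,;s)-\min_{\mathcal I_{i\bj}}f(\cdot\,;s)
\]
is at least $\eta$ for every face. We set $\mathcal A_\bj=\emptyset$ if $\Phi\equiv+\infty$ on $\mathcal I_{i\bj}$.

The function $f$ is affine in $s$. For each face, one of its coefficients $N/x_\alpha$, $1/(1+\lam_i)$ or $1/(1+N^{-6}\lam_h)$ is constant on the face and lies at distance at least $1/12$ from its range on $\mathcal I_{i\bj}$. If the gap is finite, it is therefore monotone in the corresponding coordinate of $s$, with slope at least $1/12$ in absolute value. Hence the set of $s\in\mathcal S$ for which some gap lies in $[-\eta,\eta]$ has volume at most $C\eta$.

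On the event that all $\|\xi_\alpha\|^2\ge N/2$, the law of $s$ under $\Q_\bj$ has density at most $C$. Indeed, given $\xi$ and the standardized pin values, $\tau_\alpha$ is an affine function of $\bar x_\alpha$ with slope at least $1/2$. Given also the $\bar x_\alpha$, the other statistics are independent scaled $\chi^2$ variables with bounded densities.

If the data are regular and $\mathcal I_{i\bj}$ contains a global minimizer, then \eqref{local} shows that every gap is at least $-O(N^{-1/2})$. Combining this with Step 2, for $\eta=\eta(p)$ small and $N$ large,
\begin{equation}\label{volume}
\sum_\bj\operatorname{vol}(\mathcal A_\bj)\ge cN^q .
\end{equation}

\paragraph{Step 4: one of these values occurs under $\P_i$.}
Under $\P_i$ the coordinates of $s(i,\bj)$ are independent, and $\|u_i\|^2\sim(1+N^{11})\chi_r^2$. Each $\tau_\alpha$ has the law of an independent sum $(1+N^{-3})\chi_1^2+N^{-3}\chi^2_{P-1}$. The other coordinates are $\chi^2$ variables. Thus $s(i,\bj)$ has density at least $cN^{-11r/2}$ on $\mathcal S$. If $Z$ counts the configurations with $s(i,\bj)\in\mathcal A_\bj$, then \eqref{volume} gives
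\[
\E Z\ge cN^{q-11r/2}=cN^{r/2}.
\]
Configurations with no common entry have independent statistics. At most $qN^{2q-1}$ ordered pairs of distinct configurations share an entry. For such a pair, the two vectors $u_i$ have correlation at most $1-1/q$. Both then have squared norm at most $C_*$ with probability at most $CN^{-11r}$. Hence
\[
\operatorname{Var}Z\le\E Z+CN^{2q-1-11r}\le\E Z+C(\E Z)^2/N .
\]
By Chebyshev's inequality, $Z>0$ with probability tending to one, uniformly in $\Phi$.

Suppose that the data are regular and $s(i,\bj)\in\mathcal A_\bj$. By \eqref{local}, the minimum of $F$ on the compact set $\mathcal O_{i\bj}$ is finite and is attained away from the faces. It is therefore attained at a local minimizer $\lam$ of $F$ on $\R_+^p$.

The pin $((1,+),3N,i)$ is idle in every configuration. On it, the fit at $\lam$ is at most $1/4$ of the observation, while the oracle fit is at least $3/4$ of it. This observation is Gaussian with variance $1+N^3$. So $\cR(\lam)\ge t$ with probability tending to one, and (b) holds for large $N$. \qed

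\subsection{Proof of Theorem \ref{thm:shape}}

Use the same design, for which now $r\ge4a+1$, and fix any target $i$. Steps 1 and 4 do not require $p\ge p_0$, so it suffices to verify \eqref{volume}. Let first $\gamma=0$. Then $f$ is a sum of functions of one variable. Consider the $s\in\mathcal S$ with $\|u_i\|^2\le1$ and $N\tau_\alpha/(n_\alpha+P)\in[1,2]$ for all $\alpha$. They form a set of volume at least $c$ if $C_*$ is large. For such $s$ and large $N$ the following hold.
\begin{itemize}
\item The term in $x_\alpha$ is $(n_\alpha+P)\log x_\alpha+N\tau_\alpha/x_\alpha+O(1)$. Outside $[1/2,3]$ it exceeds its minimum by at least $cN$.
\item For $h\neq i$, the term in $\lam_h$ is $O(1)$ at $\lam_h=1$, and at least $6(r-2a)\log N-O(1)$ on $[N^6,2N^6]$.
\item On $[1,2]$, the term in $\lam_i$ has derivative at least $r/2-1/4-2a\ge1/4$ with respect to $\log\lam_i$.
\end{itemize}
Thus every gap is at least $\frac14\log2$, which gives \eqref{volume}.

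For $\gamma>0$, multiply all the matrices $K$ by $\omega$ and divide all variances by $\omega$. Up to an additive constant in $F$, this replaces $\gamma$ by $\gamma/\omega$. For large $\omega$ the linear penalty is negligible on the finitely many outer boxes, and $\Gamma\le1$. \qed

\subsection{Proof of Proposition \ref{prop:mm}}

Put $D_i=d_i+2\gamma\lam_i$ and $\lam_i'=e^{w_i}\lam_i$. Bound $\log\det\Sigma(\lam')$ by its tangent at $\lam$. Bound
\[
y\T\Sigma(\lam')^{-1}y=\min_\theta\Big\{\sigma^{-2}\|y-G\theta\|^2+\sum_i\|\theta^{(i)}\|^2/\lam_i'\Big\}
\]
by the value at $\hat\theta(\lam)$. This gives
\[
2F(\lam')-2F(\lam)\le\sum_ih_i(w_i),\qquad h_i(w)=D_i(e^w-1)+g_i(e^{-w}-1)-2aw .
\]
The update \eqref{MM} minimizes every $h_i$, so $F$ never increases. Since $F\ge n\log\sigma+\Phi$ and $\lam^0$ minimizes $\Phi$, the total decrease is at most $J$. For the same reason, $a(x-1-\log x)\le J$ for $x=\gamma\lam_i/a$. Thus $\gamma\lam_i\le2(J+a)$ and $D_i\le n+4(J+a)$ throughout.

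Let $\ell=|h_i'(0)|=|D_i-g_i-2a|$. For $|w|\le1/2$ we have $h_i''\le2(D_i+g_i)\le4D_i+2\ell$. Hence $\min h_i\le-\ell^2/(8D_i+4\ell)$. If \eqref{near} fails, then $\ell>a$ for some $i$, and the update lowers $F$ by at least $ca^2/(n+J+a)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Aravkin et al.(2013)]{ABCP}
A.~Aravkin, J.~V. Burke, A.~Chiuso and G.~Pillonetto. Convex vs nonconvex approaches for sparse estimation: GLasso, Multiple Kernel Learning and Hyperparameter GLasso. arXiv:1302.6434, 2013.

\bibitem[Chung et al.(2013)]{Chung}
Y.~Chung, S.~Rabe-Hesketh, V.~Dorie, A.~Gelman and J.~Liu. A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. \emph{Psychometrika}, 78, 2013.

\bibitem[Dicker and Erdogdu(2017)]{DE}
L.~H. Dicker and M.~A. Erdogdu. Flexible results for quadratic forms with applications to variance components estimation. \emph{Ann. Statist.}, 45, 2017.

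\bibitem[Donoho et al.(2013)]{DJM}
D.~L. Donoho, I.~Johnstone and A.~Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[Gross et al.(2012)]{GDP}
E.~Gross, M.~Drton and S.~Petrovi\'c. Maximum likelihood degree of variance component models. \emph{Electron. J. Stat.}, 6, 2012.

\bibitem[Jiang(1996)]{Jiang}
J.~Jiang. REML estimation: asymptotic behavior and related topics. \emph{Ann. Statist.}, 24, 1996.

\bibitem[Li and Lahiri(2010)]{LL}
H.~Li and P.~Lahiri. An adjusted maximum likelihood method for solving small area estimation problems. \emph{J. Multivariate Anal.}, 101, 2010.

\bibitem[Loh and Wainwright(2015)]{LW}
P.-L. Loh and M.~J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16, 2015.

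\bibitem[MacKay(1994)]{MacKay}
D.~J.~C. MacKay. Bayesian nonlinear modeling for the prediction competition. \emph{ASHRAE Trans.}, 100, 1994.

\bibitem[Prasad and Rao(1990)]{PR}
N.~G.~N. Prasad and J.~N.~K. Rao. The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.}, 85, 1990.

\bibitem[Rudelson and Vershynin(2013)]{RV}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Tipping(2001)]{Tipping}
M.~E. Tipping. Sparse Bayesian learning and the relevance vector machine. \emph{J. Mach. Learn. Res.}, 1, 2001.

\bibitem[Wipf et al.(2011)]{WRN}
D.~P. Wipf, B.~D. Rao and S.~Nagarajan. Latent variable Bayesian models for promoting sparsity. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[Wong and Shen(1995)]{WS}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23, 1995.

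\bibitem[Xiao and Slock(2026)]{XS}
F.~Xiao and D.~T.~M. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

\bibitem[Yuan and Lin(2006)]{YL}
M.~Yuan and Y.~Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B}, 68, 2006.

\bibitem[Zhou et al.(2019)]{ZHZL}
H.~Zhou, L.~Hu, J.~Zhou and K.~Lange. MM algorithms for variance components models. \emph{J. Comput. Graph. Statist.}, 28, 2019.

\bibitem[Zwiernik et al.(2017)]{ZUR}
P.~Zwiernik, C.~Uhler and D.~Richards. Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. B}, 79, 2017.

\end{thebibliography}
\end{document}
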